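\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\rev}{\mathsf{T}}

\begin{document}

\title{The Capacity Region of the Reciprocal Y-Channel with Many Users is Not Reversible}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $K$-user Y-channel with reciprocal links is considered. Full-duplex single-antenna users exchange private messages through one relay, and may adapt their signals to what they have received. For three users, the deterministic capacity region is unchanged when the sender and the receiver of every message are swapped. It is shown that this symmetry fails in every linear shift deterministic Y-channel with at least 1034 connected users, whatever the channel strengths. In every Gaussian Y-channel with that many users, the gap between the capacity region and its reverse grows at least logarithmically with the SNR of the 1034th strongest user. Hence the degrees-of-freedom region is not reversible either. Along the way, a section of the deterministic capacity region is characterized exactly in terms of almost entropic functions. A separate construction gives an irreversible deterministic Y-channel with 14 users.
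\end{abstract}

\section{Introduction}
In multi-way communications, which began with Shannon's two-way channel \cite{Shannon}, every user is both a source and a destination. If the users can reach each other only through a relay, and each has a private message for every other user, the resulting network is the Y-channel \cite{LeeLimChun}.

Much of what is known about such networks comes from the deterministic model of \cite{ADT}, which was applied to two-way relaying in \cite{AST}. Chaaban and Sezgin \cite{CS_DYC} found the capacity region of the reciprocal deterministic Y-channel with three users. They later approximated the Gaussian region within a constant gap \cite{CS_GYC}, and studied the degrees of freedom (DoF) with $K$ users \cite{CS_K}.

These results share a symmetry. The two genie-aided bounds of \cite{CS_DYC} turn into each other when all messages are reversed, and the capacity region is invariant under this reversal. There are good reasons to expect the same for any number of users. The Gaussian uplink and downlink are dual to each other \cite{JVG}, and linear codes for linear deterministic networks can be run backwards \cite{RPV}. Irreversible wireline networks are known \cite{DZ,Riis}, but those examples concern exact solvability. To our knowledge they do not separate capacity regions, and the corresponding asymptotic question was left open in \cite{Baber}.

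In this paper, we show that the symmetry does not extend to many users. The channel is reciprocal and stays the same throughout. Only the direction of the messages changes. Our results are as follows.
\begin{itemize}
\item Every deterministic Y-channel with at least 1034 connected users has an achievable rate tuple whose reverse is not achievable. This includes the case of equal channel strengths.
\item In the Gaussian Y-channel with that many users, the loss from reversal grows at least logarithmically with the SNR of the 1034th strongest user. So no reversible region approximates the capacity region within a constant gap.
\item A section of the many-user deterministic capacity region is an affine copy of a section of the almost entropic cone. The region is therefore not a polyhedron once 404 users are connected.
\item For one deterministic channel with two channel strengths, 14 users suffice for irreversibility.
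\end{itemize}

We build on several known ideas. Kaced \cite{Kaced} discovered that the dual polymatroid of an entropy function need not be almost entropic, and we use a simplified form of Csirmaz's example of this \cite{Csirmaz}. Networks that test an entropy function are due to Chan and Grant \cite{ChanGrant}. Checking a symbol by means of an extra unicast session goes back to \cite{DZ}, and masking link symbols by messages is the device of \cite{EEL}. Our main new step is a unicast network which tests a polymatroid in one direction and tests its dual in the other. The 14-user example is based on the non-Fano network \cite{DFZ}.

Section \ref{Model} gives the model and the rate tuples to be studied. Section \ref{Upper} derives upper bounds, and Section \ref{Ach} gives the transmit strategy and the main theorems. Section \ref{Small} treats 14 users, and Section \ref{Summary} concludes. Logarithms are binary, $x^+=\max\{x,0\}$, and $\|\cdot\|$ is the maximum norm. For an index set $\cX$, we write $Z_\cX=(Z_e)_{e\in\cX}$.

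\section{System Model}
\label{Model}
There are $K$ users and one relay, all full-duplex, and there are no direct links between users. User $j$ has a message $m_{jl}$ for each user $l\neq j$. In a code of length $N$, the messages are independent and uniform, and $m_{jl}$ has $NR_{jl}+o(N)$ bits. A user's transmit symbol is a function of its messages and its past received symbols. The relay's transmit symbol is a function of its past received symbols. Each user decodes from its received sequence and its own messages.

\begin{definition}
The capacity region $\cC$ is the (closed) set of tuples $\vec R=(R_{jl})$ that admit a sequence of codes with vanishing average error probability. The reverse $\vec R^\rev$ is given by $R^\rev_{jl}=R_{lj}$. The reversal gap is
\[
\Delta=\max_{\vec R\in\cC}\ \min_{\vec R'\in\cC}\|\vec R^\rev-\vec R'\|,
\]
and $\cC$ is reversible if $\Delta=0$.
\end{definition}

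\subsection{The deterministic and Gaussian Y-channels}
In both models, user $j$ has the same strength $n_j$ in the uplink and the downlink, and $n_1\geq\dots\geq n_K$.

In the linear shift deterministic Y-channel (DYC), the $n_j$ are non-negative integers. With the enumeration of relay levels used in \cite{CS_DYC}, user $j$ has access to levels $1,\dots,n_j$ in both directions. On each uplink level, the relay receives the modulo-2 sum of the bits of the users with access. On each downlink level, these users receive the relay's bit. User $j$ is called connected if $n_j\geq1$.

In the real Gaussian Y-channel (GYC),
\[
y_r=\sum_{j=1}^K g_jx_j+z_r,\qquad y_j=g_jx_r+z_j.
\]
The noises are independent standard Gaussian variables, and each node has average power at most one. We write $g_j=2^{n_j}$, so that $n_j=\frac12\log\mathrm{SNR}_j$.

\subsection{Rate tuples defined by wireline networks}
\label{Wire}
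A \emph{network} $\cN$ is a finite acyclic directed graph together with unicast sessions, each from a source node to a different sink node. Links and sessions are both called \emph{items}. An item $x$ has a size $c(x)\geq0$, which is the capacity of the link or the rate of the session. The sum of all link capacities is denoted $\Lambda$, and is assumed positive. For a node $v$, define
\begin{itemize}
\item $\In(v)$: the links entering $v$ and the sessions starting at $v$;
\item $\Out(v)$: the links leaving $v$ and the sessions ending at $v$.
\end{itemize}
Each item lies in $\In(v)\cap\Out(u)$ for exactly one pair $(v,u)$. We only use networks in which different items have different pairs. The reverse network $\cN^\rev$ has all links and sessions reversed, which interchanges $\In$ and $\Out$.

We call $\cN$ \emph{solvable} if, as $r\to\infty$, it has zero-error network codes in which each item $x$ has an alphabet of size $2^{rc(x)+o(r)}$.

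Suppose that $\cN$ has $k-2$ nodes, and consider a Y-channel with $K\geq k$ and $\nu\triangleq n_k>0$. Identify the nodes with users $3,\dots,k$. Define the rate tuple $\vec R(\cN)$ by
\begin{align}
R_{vu}&=\frac{\nu}{\Lambda}\,c(x),\qquad x\in\In(v)\cap\Out(u),\label{Traffic}\\
R_{12}&=R_{21}=n_2-\nu,\label{Pad}
\end{align}
with all other rates zero. The message of a link thus travels \emph{against} the link, while the message of a session travels from its source to its sink. Users 1 and 2 fill the remaining levels of user 2. Note that
\begin{equation}
\label{Transpose}
\vec R(\cN^\rev)=\vec R(\cN)^\rev.
\end{equation}

\subsection{The network of a polymatroid}
Let $\cG=\{1,\dots,m\}$ with $m\geq2$. A polymatroid is a monotone submodular function $h$ on the subsets of $\cG$ with $h(\emptyset)=0$. Its dual is
\begin{equation}
\label{Dual}
h^\perp(\cX)=\sum_{e\in\cX}h(e)+h(\cG\setminus\cX)-h(\cG).
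\end{equation}
A set function is \emph{almost entropic} if it is a limit of entropy functions $\cX\mapsto H(Z_\cX)$ of finite-valued random variables. These functions form a closed convex cone \cite{Yeung}. The cone therefore contains $\cX\mapsto H(Z_\cX|T)$ for any $T$, and restriction and conditioning preserve almost entropic functions.

For a polymatroid $h\neq0$, we build a network $\cN(h)$ from $d$ consecutive stages. It has layers of nodes $v_{i,e}$, where $0\leq i\leq d$ and $e\in\cG$. A session $S$ of rate $h(\cG)$ runs from a node $s$ to a node $t$, and there are links $s\to v_{0,e}$ and $v_{d,e}\to t$.

Stage $i$ is specified by a pair $(\cA,\cB)$ of disjoint subsets of $\cG$. It has its own nodes $\alpha,\beta$, and its own nodes $a_e,b_e,s_e,t_e$ for $e\in\cA$. Its items are the following.
\begin{itemize}
\item For $e\notin\cA$, a link $v_{i-1,e}\to v_{i,e}$.
\item Links $v_{i-1,e}\to\alpha$ for $e\in\cA\cup\cB$, and links $v_{i-1,e}\to\beta$ for $e\in\cB$.
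\item A link $J:\alpha\to\beta$ of capacity $\rho=h(\cA\cup\cB)-h(\cB)$.
\item For $e\in\cA$, a session $W_e$ from $s_e$ to $t_e$, a link $L_e:a_e\to b_e$, and the six links
\begin{align*}
&v_{i-1,e}\to a_e, && s_e\to a_e,\\
&b_e\to v_{i,e}, && s_e\to v_{i,e},\\
&b_e\to t_e, && \beta\to t_e.
\end{align*}
\end{itemize}
Every item indexed by $e$ has size $h(e)$.

Let $\cX$ range over the non-empty proper subsets of $\cG$. The stages appear in this order:
\begin{enumerate}
\item a stage $(\cX,\emptyset)$ for each $\cX$;
\item the \emph{middle stage} $(\emptyset,\emptyset)$, in which $\alpha$, $\beta$ and $J$ are omitted;
\item a stage $(\cG\setminus\cX,\cX)$ for each $\cX$.
\end{enumerate}
Counting users 1 and 2, the tuple $\vec R(\cN(h))$ involves
\[
K_m=(6m+4)(2^m-2)+2m+4
\]
users. In particular, $K_4=404$ and $K_5=1034$.

\section{Upper Bounds}
\label{Upper}
We first turn a code for the Y-channel into a set function on the items of a network.

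\begin{definition}
An entropic solution of $\cN$ is an almost entropic function $f$ on the items of $\cN$ such that
\begin{align}
f(x)&\leq c(x)&&\text{for all items }x,\label{ES1}\\
f(\In(v)\cup\Out(v))&=f(\In(v))&&\text{for all nodes }v,\label{ES2}\\
f(\mathcal S)&=\textstyle\sum_{x\in\mathcal S}c(x),\label{ES3}
\end{align}
where $\mathcal S$ is the set of all sessions.
\end{definition}

\begin{lemma}
\label{Converse}
Suppose that $\cN$ has $k-2$ nodes and no entropic solution. There is an $\epsilon>0$, depending only on $\cN$, such that in every Y-channel with $K\geq k$ and $n_k>0$,
\[
\|\vec R'-\vec R(\cN)\|\geq\epsilon n_k-\gamma\qquad\text{for all }\vec R'\in\cC.
\]
Here $\gamma=0$ for the DYC, and $\gamma=\frac12\log k$ for the GYC.
\end{lemma}
\begin{proof}
Take codes achieving $\vec R'$, and put $\delta=\|\vec R'-\vec R(\cN)\|$ and $\eta=(\delta+\gamma)/\nu$. Let $M=(M_x)$ be the messages that \eqref{Traffic} assigns to the items. Let $M'$ consist of all other messages except $m_{12}$. Let $Y$ be the received sequences of users $2,\dots,k$, and put $T=(Y,M')$. Then
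\begin{equation}
\label{Down}
I(M,m_{12};Y|M')\leq N(n_2+\gamma).
\end{equation}
In the DYC this holds because $Y$ is determined by $Nn_2$ bits. In the GYC, $Y_\tau$ is independent of the messages and of the past, given the relay's symbol $x_{r,\tau}$. So the left side is at most
\[
\sum_\tau I(x_{r,\tau};Y_\tau)\leq\frac N2\log\Big(1+\sum_{j=2}^kg_j^2\Big)\leq\frac N2\log(kg_2^2).
\]
Fano's inequality at user 2 gives
\[
I(m_{12};Y|M,M')\geq N(n_2-\nu-\delta)-o(N).
\]
Subtracting this from \eqref{Down}, we get
\begin{equation}
\label{Leak}
I(M;T)=I(M;Y|M')\leq N\nu(1+\eta)+o(N).
\end{equation}

Let $f$ be a limit point, as $N\to\infty$, of the almost entropic functions
\[
\cX\mapsto\frac{\Lambda}{N\nu}H(M_\cX|T).
\]
Then $f(x)\leq c(x)+\Lambda\eta$. User $v$ decodes $M_{\Out(v)}$ from $M_{\In(v)}$ and a part of $T$, so \eqref{ES2} holds. Applying \eqref{ES2} in topological order shows that $f(\mathcal S)$ is the value of $f$ on the set of all items. Hence \eqref{Leak} gives
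\[
f(\mathcal S)\geq\sum_{\text{all }x}c(x)-\Lambda-O(\eta)=\sum_{x\in\mathcal S}c(x)-O(\eta),
\]
with a constant that depends only on $\cN$. If $\eta$ could be made arbitrarily small by varying the channel and $\vec R'$, a limit point of these functions $f$ would be an entropic solution. So $\eta\geq\epsilon$ for some $\epsilon>0$.
\end{proof}

Now fix an entropic solution $f$ of either $\cN(h)$ or $\cN(h)^\rev$. Until the end of the proof of Theorem \ref{Test}, entropies and mutual informations are computed from $f$. The phrase ``$X$ is a function of $X'$'' means $H(X|X')=0$. All Shannon inequalities are valid for $f$. By \eqref{ES1} and \eqref{ES3}, the sessions are independent, and each has entropy equal to its rate.

To layer $i$ we attach $\omega_e=\In(v_{i,e})$, taken in the network under consideration, and the function
\[
\varphi(\cX)=I(S;\omega_\cX).
\]
For a given stage, $\omega,\varphi$ refer to its upstream layer, and $\omega',\varphi'$ to its downstream layer. In the reverse network, the upstream layer is the one with the larger index.

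\begin{lemma}
\label{Stage}
For a stage $(\cA,\cB)$, let $\cD=\cB$ in $\cN(h)$, and let $\cD=\cG\setminus(\cA\cup\cB)$ in $\cN(h)^\rev$. Then
\begin{align}
\varphi'(\cX)&\leq\varphi(\cX)\qquad\text{for all }\cX\subseteq\cG,\label{Mono}\\
\varphi'(\cA\cup\cD)&\leq\varphi(\cD)+\rho.\label{Step}
\end{align}
\end{lemma}
\begin{proof}
Write $W=W_\cA$ and $L=L_\cA$. We claim that in both networks:
\begin{itemize}
\item[(a)] $\omega'_e$ is a function of $(\omega_e,W)$ for every $e$;
\item[(b)] $W$ is a function of $(L,\omega_\cG)$;
\item[(c)] $\omega'_{\cA\cup\cD}$ is a function of $(L,J,\omega_\cD)$.
\end{itemize}

Consider $\cN(h)$. For $e\in\cA$, the link $L_e$ is a function of $(\omega_e,W_e)$, and $\omega'_e$ is a function of $(L_e,W_e)$. For $e\notin\cA$, $\omega'_e$ is a function of $\omega_e$. This gives (a). The sinks $t_e$ show that $W$ is a function of $(L,J,\omega_\cB)$. This gives (c), and also (b), since $J$ is a function of $\omega_\cG$.

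Consider $\cN(h)^\rev$. The only input of $t_e$ is now $W_e$. So the links leaving $\beta$, including $J$, are functions of $W$, and $L_e$ is a function of $(\omega_e,W_e)$. The only input of $a_e$ is $L_e$, and the only input of $\alpha$ is $J$. Therefore $\omega'_e$ is a function of
\[
(L_e,J)\ \text{ if }e\in\cA,\qquad(\omega_e,W)\ \text{ if }e\in\cB,
\]
and of $\omega_e$ if $e\in\cD$. This gives (a) and (c). The sink $s_e$ shows that $W_e$ is a function of $(L_e,\omega_e)$, which gives (b).

In either network, let $U$ consist of $S$ and the sessions of all upstream stages. Then $\omega_\cG$ is a function of $U$, and $W$ is independent of $U$. By (a),
\[
\varphi'(\cX)\leq I(S;\omega_\cX,W)=\varphi(\cX).
\]
By (b) and \eqref{ES1},
\[
H(L|U)\geq H(W|U)=\sum_{e\in\cA}h(e)\geq H(L),
\]
so $L$ is also independent of $U$. Finally, (c) gives
\[
\varphi'(\cA\cup\cD)\leq I(S;L,\omega_\cD)+H(J)\leq\varphi(\cD)+\rho.\qedhere
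\]
\end{proof}

Reversal thus replaces $\cB$ by the complement of $\cA\cup\cB$ in the test performed by a stage. Combining all stages leads to the next theorem.

\begin{theorem}
\label{Test}
Let $h\neq0$ be a polymatroid. If $\cN(h)$ has an entropic solution, then $h$ is almost entropic. If $\cN(h)^\rev$ has an entropic solution, then $h^\perp$ is almost entropic.
\end{theorem}
\begin{proof}
The session $S$ is a function of the last layer. By \eqref{Mono}, every layer therefore has $\varphi(\cG)=h(\cG)$. Let $\omega^*,\varphi^*$ belong to the downstream layer of the middle stage. Each $\omega^*_e$ is a single link, so
\begin{equation}
\label{Single}
H(\omega^*_e)\leq h(e).
\end{equation}

In $\cN(h)$, the stage $(\cX,\emptyset)$ is upstream of the middle stage, and Lemma \ref{Stage} gives $\varphi^*(\cX)\leq h(\cX)$. The stage $(\cG\setminus\cX,\cX)$ is downstream, and gives
\[
h(\cG)\leq\varphi^*(\cX)+h(\cG)-h(\cX).
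\]
Hence $\varphi^*=h$. By \eqref{Single}, each $\omega^*_e$ is then a function of $S$. So $h(\cX)=H(\omega^*_\cX)$, and $h$ is almost entropic.

In $\cN(h)^\rev$, the stage $(\cG\setminus\cX,\cX)$ is upstream and has $\cD=\emptyset$. It gives $\varphi^*(\cG\setminus\cX)\leq h(\cG)-h(\cX)$. The stage $(\cX,\emptyset)$ is downstream and has $\cD=\cG\setminus\cX$. It gives $h(\cG)\leq\varphi^*(\cG\setminus\cX)+h(\cX)$. Hence
\[
\varphi^*(\cX)=h(\cG)-h(\cG\setminus\cX)\qquad\text{for all }\cX\subseteq\cG.
\]
In particular,
\[
H(\omega^*_e|\omega^*_{\cG\setminus\{e\}})\geq\varphi^*(\cG)-\varphi^*(\cG\setminus\{e\})=h(e).
\]
Together with \eqref{Single}, this shows that the $\omega^*_e$ are independent, with entropies $h(e)$. Therefore
\[
H(\omega^*_\cX|S)=\sum_{e\in\cX}h(e)-\varphi^*(\cX)=h^\perp(\cX),
\]
and $h^\perp$ is almost entropic.
\end{proof}

The two conditions in Theorem \ref{Test} are different. We include a short proof of this known fact.

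\begin{lemma}[\cite{Kaced,Csirmaz}]
\label{Example}
There is an entropy function $h$ of five random variables for which $h^\perp$ is not almost entropic.
\end{lemma}
\begin{proof}
Every almost entropic function on five elements satisfies the inequality of \cite{MMRV},
\begin{align*}
I(1;2)\leq{}&I(1;2|3)+I(1;2|4)+I(3;4)\\
&+I(1;2|5)+I(1;5|2)+I(2;5|1).
\end{align*}
By \eqref{Dual}, $I(e;e'|\cX)$ evaluated for $h^\perp$ equals $I(e;e'|\cX')$ evaluated for $h$, where $\cX'=\cG\setminus(\cX\cup\{e,e'\})$. So if $h^\perp$ is almost entropic, then $h$ satisfies
\begin{align}
I(1;2|345)\leq{}&I(1;2|45)+I(1;2|35)+I(3;4|125)\nonumber\\
&+I(1;2|34)+I(1;5|34)+I(2;5|34).\label{DualMMRV}
\end{align}
Let $Z_1,Z_2,Z_5$ be independent bits, equal to one with probabilities $\frac12,\frac12,\frac13$, and let
\[
Z_3=Z_1Z_2Z_5,\qquad Z_4=(1-Z_1)(1-Z_2)Z_5.
\]
Clearly $I(3;4|125)=0$. If $Z_3=1$ or $Z_4=1$, all five variables are determined. The remaining event $Z_3=Z_4=0$ has probability $\frac56$. Given this event, each of $Z_1,Z_2$ is uniform and independent of $Z_5$, and $Z_1=Z_2$ has probability $\frac25$. So $I(1;5|34)=I(2;5|34)=0$, and
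\[
I(1;2|34)=\tfrac76+\tfrac12\log3-\tfrac56\log5.
\]
In the terms conditioned on $Z_5$, only $Z_5=1$ contributes, and
\begin{align*}
I(1;2|345)&=\tfrac16,\\
I(1;2|35)=I(1;2|45)&=\tfrac14\left(\log3-\tfrac43\right).
\end{align*}
The left side of \eqref{DualMMRV} thus exceeds the right side by $\frac16\log\frac{3125}{2916}>0$.
\end{proof}

\section{Achievability}
\label{Ach}
A bi-directional exchange occupies the same relay levels as a message in one direction only. So a message from $v$ to $u$ comes with a free link from $u$ to $v$. Our strategy runs a non-linear network code over these free links.

\subsection{Bi-directional exchange}
\label{Exchange}
Time is divided into slots of $N$ channel uses. Put $\sigma=0$ for the DYC and $\sigma=7$ for the GYC. We show that in each slot, any one pair among users $3,\dots,k$ can exchange $N(\nu-\sigma)^+$ bits in each direction, while users 1 and 2 exchange $N(n_2-\nu-\sigma)^+$ bits. The bits arrive by the end of the next slot. The error probability vanishes as $N\to\infty$, uniformly over the data.

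In the DYC, the chosen pair uses levels $1,\dots,\nu$, and users 1 and 2 use levels $\nu+1,\dots,n_2$. The relay returns the sums, and each user removes its own bits \cite{AST}.

In the GYC, choose $p\in(2^{\nu-1},2^\nu]$ and $q\in(2^{n_2-\nu-1},2^{n_2-\nu}]$, each a prime or one. This is possible by Bertrand's postulate. If either number is one, the corresponding code below is $\{\vec 0\}$.

The number of vectors in $\mathbb Z^N$ with $\ell_1$-norm at most $8N$ is at most $2^N\binom{9N}{N}<2^{6N}$. By the union bound, some parity-check matrix over $\mathbb F_p$ with $\lceil6N/\log p\rceil$ rows annihilates none of their non-zero residues. The resulting linear code corrects, modulo $p$, every integer error vector of $\ell_1$-norm at most $4N$. For large $N$ it carries at least $N(\nu-7)^+$ bits. Choose a code over $\mathbb F_q$ in the same way. Codewords are written with entries in $\{0,\dots,p-1\}$ and $\{0,\dots,q-1\}$.

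Each user $j$ of the chosen pair $\{u,v\}$ maps its bits to a $p$-ary codeword $\vec a_j$ and sends $\vec a_j/g_j$. Each user $j\in\{1,2\}$ maps its bits to a $q$-ary codeword $\vec b_j$ and sends $p\vec b_j/g_j$. The relay receives
\[
\vec y_r=(\vec a_u+\vec a_v)+p(\vec b_1+\vec b_2)+\vec z_r.
\]
It rounds $\vec y_r$ to integers and decodes $\vec a=\vec a_u+\vec a_v\bmod p$. It also rounds $\vec y_r/p$ and decodes $\vec b=\vec b_1+\vec b_2\bmod q$. In the next slot it sends $(\vec a+\vec b/q)/p$. Users $u,v$ round $p\vec y_j/g_j$ and decode $\vec a$ modulo $p$. Users 1 and 2 round $pq\vec y_j/g_j$ and decode $\vec b$ modulo $q$. Each user then subtracts its own codeword.

All transmit amplitudes are at most one. In each decoding step, the error in coordinate $\tau$ has magnitude at most $|z_\tau|+3$, where $z_\tau$ is the receiver's noise. Decoding therefore succeeds if $\sum_\tau|z_\tau|\leq N$, and the probability of this event tends to one.

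\subsection{Network coding over the Y-channel}
\begin{lemma}
\label{Run}
Let $\cN$ be solvable with $k-2$ nodes, and let $K\geq k$ and $n_k>0$. Then $\cC$ contains a tuple within distance $\sigma$ of $\vec R(\cN)$.
\end{lemma}
\begin{proof}
Put $\nu'=(\nu-\sigma)^+$. If $\nu'=0$, only users 1 and 2 communicate. Otherwise, fix an integer $B$ and take the network code with $r=\lfloor BN\nu'/\Lambda\rfloor$. Its source symbols are the session messages.

Serve the links in topological order. When the link $x:u\to v$ is served, user $u$ already knows its inputs in the network code. It computes the code symbol of $x$, and exchanges it for the message $m_{vu}$ of user $v$. User $u$ thereby obtains its desired message, and user $v$ obtains the code symbol. After the last link, each sink decodes its session.

For large $N$, link $x$ needs at most $\lfloor Bc(x)/\Lambda\rfloor+1$ slots, and one more for the delay at the relay. The total is $B+O(1)$ slots, with a constant depending only on $\cN$. Users 1 and 2 exchange fresh bits in all slots but the last. Let $N\to\infty$ and then $B\to\infty$. Item $x$ gets rate $\nu'c(x)/\Lambda$, and users 1 and 2 get rate $(n_2-\nu-\sigma)^+$. In a solvable network $c(x)\leq\Lambda$ for every item, so no rate falls short by more than $\sigma$.
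\end{proof}

\subsection{A code for the network of a polymatroid}
\begin{lemma}
\label{Code}
If $h\neq0$ is almost entropic, then $\cN(h)$ is solvable.
\end{lemma}
\begin{proof}
By a diagonal argument, it suffices to treat the entropy function of a finite distribution. Choose joint types of length $r$ converging to this distribution. Let $\cT_\cX$ be the type class of the marginal on $\cX$, so that $\log|\cT_\cX|=rh(\cX)+o(r)$. By permutation symmetry, all fibers of the projection $\cT_{\cA\cup\cB}\to\cT_\cB$ have the same size, which is $2^{r\rho+o(r)}$. Identify each $\cT_{\{e\}}$ with a cyclic group.

The session $S$ is an element $(Z_1,\dots,Z_m)$ of $\cT_\cG$, and node $s$ sends $Z_e$ to $v_{0,e}$. Suppose that each $v_{i-1,e}$ knows $Z_e$ and sends it on all its outgoing links. In stage $i$, node $\alpha$ sends the index of $Z_{\cA\cup\cB}$ within its fiber. Node $\beta$ recovers $Z_\cA$ and sends $Z_e$ to $t_e$.

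For $e\in\cA$, node $s_e$ sends $W_e\in\cT_{\{e\}}$ on both its links. Node $a_e$ sends $Z_e+W_e$, and $b_e$ forwards it. Then $t_e$ recovers $W_e$, and $v_{i,e}$ recovers $Z_e$. For $e\notin\cA$, node $v_{i,e}$ receives $Z_e$ directly. By induction, $t$ receives $S$.
\end{proof}

We can now determine a section of the capacity region exactly.

\begin{theorem}
\label{Section}
Consider a DYC with at least $K_m$ connected users, and a polymatroid $h\neq0$ on $m\geq2$ elements. Then $\vec R(\cN(h))\in\cC$ if and only if $h$ is almost entropic. If $\vec R(\cN(h))^\rev\in\cC$, then $h^\perp$ is almost entropic.
\end{theorem}
\begin{proof}
Sufficiency follows from Lemmas \ref{Run} and \ref{Code}. Both necessary conditions follow from Lemma \ref{Converse}, Theorem \ref{Test} and \eqref{Transpose}.
\end{proof}

The total capacity $\Lambda$ is linear in $h$, so $\vec R(\cN(h))$ is an affine function of $h$ on the section $\Lambda=1$. The almost entropic cone on four elements is not polyhedral \cite{Matus}. Hence $\cC$ is not a polyhedron if at least 404 users are connected. Moreover, no algorithm decides whether a given integer set function is almost entropic \cite{Yashfe}. So no algorithm decides, given $K$ and a rational $\vec R$, whether $\vec R\in\cC$ for the DYC with all $n_j=1$.

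The main result follows by using the entropy function of Lemma \ref{Example}.

\begin{theorem}
\label{Main}
There is an absolute constant $\kappa>0$ such that, for every $K\geq1034$ and all channel strengths,
\begin{align*}
\Delta&\geq\kappa\,n_{1034}&&\text{in the DYC},\\
\Delta&\geq\frac\kappa2\log\mathrm{SNR}_{1034}-13&&\text{in the GYC}.
\end{align*}
\end{theorem}
\begin{proof}
We may assume $n_{1034}>0$. Let $h$ be as in Lemma \ref{Example}, and let $\cN=\cN(h)$. By Theorem \ref{Test}, $\cN^\rev$ has no entropic solution. Let $\kappa$ be the constant $\epsilon$ that Lemma \ref{Converse} gives for $\cN^\rev$. By Lemmas \ref{Run} and \ref{Code}, there is an $\vec R\in\cC$ with $\|\vec R-\vec R(\cN)\|\leq\sigma$. For every $\vec R'\in\cC$, \eqref{Transpose} gives
\[
\|\vec R^\rev-\vec R'\|\geq\|\vec R(\cN^\rev)-\vec R'\|-\sigma\geq\kappa n_{1034}-\gamma-\sigma.
\]
Finally, $\gamma+\sigma$ is zero in the DYC and is less than 13 in the GYC.
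\end{proof}

Suppose that $K\geq1034$, that the Gaussian gains are fixed and non-zero, and that the common transmit power $P$ grows. Then $n_j=\frac12\log P+O(1)$. By the proof above, the limit of $\vec R(\cN)/(\frac12\log P)$ is an achievable DoF tuple whose reverse is not achievable.

The same conclusion holds for complex signals. The users compensate the phases, the strategy is run on the real and imaginary parts, and the bound \eqref{Down} doubles. The permutation inequalities stated as the DoF region in \cite[Theorem 1]{CS_K} define a reversible set. With single antennas and $K\geq1034$, they are therefore a strict outer bound.

The construction also applies to index coding, where a sender who knows all messages broadcasts to receivers whose side information is given by a directed graph.

\begin{corollary}
There is a directed graph whose index coding broadcast rate changes when all its arcs are reversed.
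\end{corollary}
\begin{proof}
The almost entropic cone is convex and has non-empty interior, so its rational points are dense in it. It therefore contains an integer-valued $h$ violating \eqref{DualMMRV}. Split each item $x$ of $\cN(h)$ into $c(x)$ unit messages. A receiver that wants a part of an item in $\Out(v)$ knows all parts of the items in $\In(v)$. Reversing this graph corresponds to reversing the network.

Add the code symbol of each link to the message of that link, and broadcast these sums. As in Lemma \ref{Run}, all receivers can decode, so the broadcast rate is at most $\Lambda$. If the reversed graph also had broadcast rate at most $\Lambda$, then \eqref{Leak} would hold with $T$ the broadcast, $\nu=\Lambda$ and $\eta=0$. The proof of Lemma \ref{Converse} would give an entropic solution of $\cN(h)^\rev$, contradicting Theorem \ref{Test}.
\end{proof}

The asymptotic guessing number of a directed graph is its number of vertices minus its broadcast rate \cite{AK}. So this graph is an irreversible guessing game of the kind sought in \cite{Baber}.

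\section{A Channel with 14 Users}
\label{Small}
Lemma \ref{Converse} uses only the downlink. With unequal strengths, the modulo-2 addition in the uplink gives a second cause of irreversibility, which needs far fewer users.

Consider the DYC with four strong users $s_0,\dots,s_3$ of strength 19, and ten weak users $a_1,a_2,a_3,b_1,b_2,b_3,t_0,\dots,t_3$ of strength 18. Let $i$ and $j$ range over $\{1,2,3\}$. Form the network with the three sessions from $s_i$ to $t_i$ and the 19 links
\begin{gather*}
s_j\to a_i\ (j\neq i),\qquad a_i\to b_i,\qquad b_i\to t_i,\\
b_i\to t_0,\qquad t_0\to s_0,\qquad s_0\to t_i.
\end{gather*}
Let $\vec R$ give rate one to the message of each of these 22 items, directed as in \eqref{Traffic}. All other rates are zero, and \eqref{Pad} is not used.

\subsection{Upper bound}
Suppose that $\vec R\in\cC$. Messages of rate zero can be fixed without increasing the error probability. We omit terms $o(N)$ throughout this subsection.

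Let $T$ be the relay's received sequence, so that $H(T)\leq19N$. For $0\leq l\leq3$, let $Z_l$ be the message sent by $s_l$, and let $U_l$ be the sequence that $s_l$ sends on level 19. Write $Z$ and $U$ for the two quadruples, and $Z_{-l}$ for $Z$ without $Z_l$. Let $Y_i$ be the message of the link $a_i\to b_i$.

Every received signal is a function of $T$. By Fano's inequality, the following hold given $T$:
\begin{itemize}
\item $Y_i$ is a function of the two $Z_j$ with $j\in\{1,2,3\}\setminus\{i\}$;
\item $Z_0$ is a function of $(Y_1,Y_2,Y_3)$;
\item $Z_i$ is a function of $(Y_i,Z_0)$;
\item all messages are functions of $Z$.
\end{itemize}
In particular, $(Z_{-l},T)$ determines all messages. Hence
\begin{equation}
\label{Sat}
H(T|Z)\geq18N,\qquad H(T|Z_{-l})\geq19N.
\end{equation}
The lower 18 levels carry at most 18 bits per channel use. The second bound thus gives
\[
\sum_\tau H(U_{l,\tau}|Z_{-l},T^{\tau-1})\geq N.
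\]
The pair $(Z_{-l},T^{\tau-1})$ determines $U^{\tau-1}$ and the other three components of $U_\tau$. Summing over $l$ and using the chain rule, we get
\[
\sum_\tau H(U_\tau|U^{\tau-1},T^{\tau-1})\geq4N.
\]
Since $(Z,T^{\tau-1})$ determines $U^\tau$, the first bound in \eqref{Sat} gives
\[
\sum_\tau H(T_\tau|U^\tau,T^{\tau-1})\geq18N.
\]
Adding these, $H(U,T)\geq22N$, and so $H(U|T)\geq3N$.

The sum of the four $U_l$ is a part of $T$. Given $T$, any three of them are therefore independent and uniform. The same holds for any three of the $Z_l$, because $U_l$ is a function of $(Z_l,T)$.

For $\{i,j,j'\}=\{1,2,3\}$, put $V_i=U_j\oplus U_{j'}$. Given $T$, both $V_i$ and $Y_i$ are functions of $(Z_j,Z_{j'})$. Also, $V_i$ is determined by $U_0\oplus U_i$, and hence by $(Y_i,Z_0)$. Thus
\[
H(V_i|Y_i,T)=I(V_i;Z_0|Y_i,T)\leq I(Z_j,Z_{j'};Z_0|T)=0.
\]
Since $H(V_i|T)=N\geq H(Y_i|T)$, it follows that $Y_i$ is a function of $(V_i,T)$. But $V_1\oplus V_2\oplus V_3=0$, so $H(Y_1,Y_2,Y_3|T)\leq2N$. On the other hand, the $Y_i$ and $T$ determine $Z$, and $H(Z|T)\geq3N$. This contradiction shows that $\vec R\notin\cC$.

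\subsection{Achievability of the reverse}
In $\vec R^\rev$, user $t_l$ has a message $w_l$ for $s_l$, where $0\leq l\leq3$. Let $w_1,w_2,w_3$ be integers with $r-1$ bits, and let all other messages have $r$ bits. Arithmetic is modulo $2^r$.

The 18 reversed links other than $s_0\to t_0$ are served by bi-directional exchanges, as in Lemma \ref{Run}. This delivers their 18 messages. The code symbols are
\begin{itemize}
\item $w_i$ on $t_i\to b_i$ and $t_i\to s_0$, and $w_0$ on $t_0\to b_i$;
\item $u_i=w_0-2w_i$ on $b_i\to a_i$ and on both links $a_i\to s_j$.
\end{itemize}

A 19th stream gives the relay
\[
D=w_0-(w_1+w_2+w_3),
\]
which it forwards to the strong users bit by bit. To form this stream, $t_0$ sends the bits of $w_0$, least significant first. On the same level, $s_0$ sends the corresponding bit of $w_1+w_2+w_3$, added modulo 2 to the carry into that position in the sum $D+(w_1+w_2+w_3)$. It knows this carry from the earlier bits of $D$. The modulo-2 sum at the relay is then the next bit of $D$.

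User $s_0$ recovers $w_0$ from $D$. For $\{i,i',j\}=\{1,2,3\}$, user $s_j$ computes
\[
u_i+u_{i'}-2D=2w_j,
\]
which determines $w_j$ because $w_j<2^{r-1}$.

Each stream is given one uplink level and one downlink level, and only strong users can use level 19. In the downlink, level 19 carries $D$, which no weak user needs. In the uplink, we modify the stream of the link $a_1\to s_3$. Users $s_2$ and $s_3$ send their messages for $a_1$ on level 19. The relay adds the result to the stream of $a_1\to s_2$, and obtains the sum required for $a_1\to s_3$. The other 18 streams use the lower levels.

The scheme has three phases: first the links leaving the $t_l$, then the links $b_i\to a_i$ together with $D$, and last the links $a_i\to s_j$. These phases are pipelined over many batches of messages. The feedback to $s_0$ takes two channel uses, so two independent copies of the scheme are interleaved on odd and even times. As $r$ and the number of batches grow, all 22 rates tend to one. This proves the following.

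\begin{theorem}
\label{Fourteen}
The capacity region of the DYC with four users of strength 19 and ten users of strength 18 is not reversible.
\end{theorem}

\section{Summary}
\label{Summary}
We showed that reciprocal links do not make the capacity region of the Y-channel reversible. Each non-zero polymatroid defines a rate tuple. In the DYC, this tuple is achievable exactly when the polymatroid is almost entropic, while its reverse requires the dual to be almost entropic. As a result, every DYC with at least 1034 connected users is irreversible, and so is the DoF region of the GYC with that many users and fixed non-zero gains. A second mechanism, based on the arithmetic of the uplink, gives a deterministic example with 14 users. The constant $\kappa$ comes from a compactness argument and has not been evaluated. The smallest number of users for which reversibility fails remains open.

\end{document}
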